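\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NP}{$\mathcal{NP}$}
\newcommand{\conv}{\operatorname{conv}}

\title{A Short Proof of the Pack Facets for Complementarity Knapsack Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Del Pia, Linderoth and Zhu found three families of facets of the
\emph{complementarity knapsack polytope}, and treated each family by its own
case analysis and its own count of tight points. We show that the three families
are instances of one inequality, and give one short proof for it, in which no
affinely independent points are constructed. The proof yields the exact dimension
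of the face, including in degenerate cases where the original statements need a
correction. We also give a smaller reduction for their theorem that lifted cover
inequalities are \NP-complete to separate.
\end{abstract}

\section{Introduction}

This paper concerns the facets associated with the \emph{complementarity knapsack
problem} (CKP). Given index sets $M=\{1,\dots,m\}$ and $N_i=\{1,\dots,n_i\}$ for
$i\in M$, and nonnegative data $a,b,c$, the problem is
\begin{align}
\max\quad & \sum_{i\in M}\sum_{j\in N_i}c_{ij}x_{ij} \tag{CKP}\label{CKP}\\
\text{s.t.}\quad & \sum_{i\in M}\sum_{j\in N_i}a_{ij}x_{ij}\le b, \nonumber\\
& x_{ij}\,x_{ij'}=0, \qquad i\in M,\ j\ne j'\in N_i, \nonumber\\
& 0\le x_{ij}\le 1, \qquad i\in M,\ j\in N_i. \nonumber
\end{align}

The convex hull of the feasible set was studied by de Farias, Johnson and
Nemhauser \cite{dJN}, who obtained two families of facets by lifting cover
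inequalities. De Farias, Kozyreff and Zhao \cite{dKZ} enlarged these families and
used them in branch-and-cut. Del Pia, Linderoth and Zhu \cite{DLZ} then passed
from covers to packs, a notion familiar from integer programming \cite{Ata}.
Their main result gives three families of \emph{complementarity pack
inequalities}, with conditions under which they define facets. The only proof we
know is the original one. It checks validity in nine cases altogether and, for
each family, assembles affinely independent points from several sets of tight
points.

Our main contribution is a simpler proof of this result. It rests on two
observations. First, the three families have the common form
\[
w^Tx\le w(P)+\bigl(b-w(P)\bigr)\sum_{q\in Q}(1-x_q),
\]
where $P$ is the pack, $Q\subseteq P$, and $w$ arises from $a$ by lowering some
weights. In this form, validity takes a single estimate. Second, the face
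contains slices of cubes by the knapsack hyperplane, and any equation that holds
on such a slice is proportional to $a$ on the free coordinates. The free
coordinates of different slices overlap, so one coefficient of an equation of the
face determines all the others. For completeness, we also reprove the hardness
theorem of \cite{DLZ}.

Several ingredients come from earlier work. The split of the validity proof
according to whether some $x_q$ vanishes is from \cite{DLZ}, and our slices are
variants of the sets of tight points used there. That paper also points out that
its third family is a tilting of its second. Computing the dimension of a face
from the equations it satisfies is a standard method \cite[Chapter~I.4]{NW}. No
result of \cite{dJN,dKZ,DLZ} is used in our proofs.

Section~\ref{sec:recap} fixes notation and states the main theorem.
Section~\ref{sec:sep} contains the hardness reduction, and is independent of what
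follows. Section~\ref{sec:facets} proves the main theorem, and
Section~\ref{sec:future} lists two remaining questions.

\section{Notation, assumptions, and previous work}\label{sec:recap}

Let $S$ be the feasible set of \eqref{CKP}, and let $PS:=\conv(S)$. Let $I$ be
the set of all pairs $ij$, and let $d:=|I|$. We usually name elements of $I$ by
single letters. The pairs with a given first entry form a \emph{group}, ordered
by the second entry, and we write $\prec$ for this order. The \emph{alternatives}
of an element are the other members of its group. An element without alternatives
is a \emph{singleton}.

For $A\subseteq I$, let $I_A$ be the union of the groups that meet $A$, let
$\chi^A$ be the incidence vector of $A$, and let $v(A):=\sum_{e\in A}v_e$ for
$v\in\R^I$. We omit braces around single elements, as in $I_p$ and $A-q+e$.

We need only two of the standing assumptions of \cite{dKZ,DLZ}.

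\begin{assumption}\label{as:sign}
$b>0$ and $a\ge0$.
\end{assumption}

\begin{assumption}\label{as:order}
$a_e\ge a_f$ whenever $e\prec f$.
\end{assumption}

Since $S$ contains $0$ and a positive multiple of each unit vector, $\dim PS=d$.

\begin{definition}[\cite{dJN,DLZ}]
A set $A\subseteq I$ with at most one element in each group is a \emph{cover} if
$a(A)>b$, and a \emph{pack} if $a(A)<b$. A pack $P$ is a \emph{maximal switching
pack} if each $q\in P$ is last in its group and $P-q+e$ is a cover for every
alternative $e$ of $q$.
\end{definition}

In \cite{DLZ} the cover condition is imposed only on the alternative just before
$q$, which is equivalent by Assumption~\ref{as:order}. We now state the main
theorem.

\begin{theorem}[Theorems 5, 6 and 7 in \cite{DLZ}, with exact dimensions]
\label{thm:main}
Let $P$ be a pack and let $P_0$ be its set of singletons. Put $\bar P:=P-P_0$,
$k:=|\bar P|$ and $r:=b-a(P)$.
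\begin{enumerate}
\item[(i)] The inequality
\begin{equation}\label{eq:first}
\sum_{e\in I_P}a_ex_e+r\sum_{q\in\bar P}x_q\le b+(k-1)r
\end{equation}
is valid for $PS$. If $P$ is a maximal switching pack and $k\ge1$, then it
defines a facet when $a(P_0)>0$, and a face of dimension $d-k$ otherwise.
\end{enumerate}
Now let $k\ge2$, let $p\in\bar P$ be last in its group, and put
\[
L(x):=\sum_{e\in I_p}a_p\max\Bigl\{1,\frac{a_e}{a_p+r}\Bigr\}x_e .
\]
\begin{enumerate}
\item[(ii)] The inequality
\begin{equation}\label{eq:second}
\sum_{e\in I_{P-p}}a_ex_e+L(x)+r\sum_{q\in\bar P-p}x_q\le b+(k-2)r
\end{equation}
is valid for $PS$. If $P$ is a maximal switching pack, then it defines a facet
when $a(P_0+p)>0$, and a face of dimension $d-k+1$ otherwise.
\item[(iii)] Let $t\in P_0$ and $r':=r\bigl(1+\frac{a_t}{a_p+r}\bigr)$. The
inequality
\begin{equation}\label{eq:third}
\frac{a_pa_t}{a_p+r}\,x_t+\sum_{e\in I_{P-p-t}}a_ex_e+L(x)
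+r'\sum_{q\in\bar P-p}x_q\le b+(k-2)r'
\end{equation}
is valid for $PS$. If $P-t$ is a maximal switching pack, then it defines a facet
when $a(P_0-t+p)>0$, and a face of dimension $d-k+1$ otherwise.
\end{enumerate}
\end{theorem}

Under the same switching hypotheses, \cite{DLZ} asserts that the face of
\eqref{eq:first} has dimension at least $d-k$ and is a facet if
$P_0\ne\emptyset$, and that \eqref{eq:second} and \eqref{eq:third} define facets.
For positive weights and $k\ge1$, all of this is contained in
Theorem~\ref{thm:main}. With zero weights the facet claims can fail
(Example~\ref{ex:zero}), and Theorem~\ref{thm:main} says exactly when they hold.

The remaining case $k=0$ is not excluded in \cite{DLZ}, but it is trivial. There
\eqref{eq:first} reads $\sum_{e\in P}a_ex_e\le a(P)$. Its face fixes $x_e=1$ for
each $e\in P$ with $a_e>0$, while every other coordinate of $\chi^P$ can be moved
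within the face. So the codimension is the number of positive weights in $P$.

\section{Separation complexity of lifted cover inequalities}\label{sec:sep}

The first family of \cite{dKZ} assigns to a cover $C$ the inequality
\begin{equation}\label{eq:cover1}
\sum_{f\in C}\Bigl(\sum_{e\prec f}a_fx_e
+\sum_{e\succeq f}\max\{a_e,\,b-a(C-f)\}\,x_e\Bigr)\le b .
\end{equation}
The second family requires an element $q\in C$ whose replacement by the last
element of its group turns $C$ into a pack $D$. The inequality is
\begin{equation}\label{eq:cover2}
\begin{split}
&\sum_{e\in I_q}\max\{a_e,\,b-a(C-q)\}\,x_e\\
&\quad+\sum_{f\in C-q}\Bigl(\sum_{e\preceq f}a_f
\max\Bigl\{1,\frac{a_e}{b-a(D-f)}\Bigr\}x_e+\sum_{e\succ f}a_ex_e\Bigr)\le b .
\end{split}
\end{equation}
Problems SP1 and SP2 take as input integral data $(c,a,b)$ and an optimum $x^*$
of the linear program obtained from \eqref{CKP} by dropping complementarity. They
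ask whether $x^*$ violates some inequality \eqref{eq:cover1} or some inequality
\eqref{eq:cover2}, respectively.

Like \cite{DLZ}, we reduce from the partition problem, which is \NP-complete
\cite{Karp}: given positive integers $\alpha_1,\dots,\alpha_\ell$ with sum
$2\beta$, decide whether some of them sum to the integer $\beta$. The instance in
\cite{DLZ} has a group of $\beta+1$ variables, so its size, written out in full,
is not polynomial in $\log\beta$. A group of two variables is enough.

\begin{theorem}[Theorems 3 and 4 in \cite{DLZ}]
Both SP1 and SP2 are \NP-complete.
\end{theorem}

\begin{proof}
A violated inequality is a certificate, so both problems are in \NP. Take $\ell$
singletons of weights $\alpha_1,\dots,\alpha_\ell$ and one group $u\prec v$ with
$a_u=\beta+1$ and $a_v=\beta-1$. Let $b=2\beta$, $c=a$ and $x^*=\chi^{\{u,v\}}$.
The point $x^*$ is optimal for the linear program because $c^Tx^*=b$.

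Every cover $C$ contains $u$ or $v$. If $v\in C$, then the left side of
\eqref{eq:cover1} at $x^*$ is $2\beta-2<b$, and no $q$ qualifies for
\eqref{eq:cover2}. The other covers consist of $u$ and any singletons of total
weight $\sigma\ge\beta$. For them, the left side of \eqref{eq:cover1} at $x^*$ is
\[
\beta+1+\max\{\beta-1,\,2\beta-\sigma\},
\]
which exceeds $b$ exactly when $\sigma=\beta$. Inequality \eqref{eq:cover2} is
defined exactly when $q=u$ and $\sigma=\beta$, and its left side at $x^*$ is then
$2\beta+1>b$. Hence each problem has the same answer as the partition instance.
\end{proof}

\section{One family of facet-defining inequalities}\label{sec:facets}

For a pack $K$ contained in a cover $C$, define the \emph{slice}
\[
X(K,C):=\{x\in\R^I\mid \chi^K\le x\le\chi^C,\ a^Tx=b\}\subseteq S .
\]

\begin{lemma}\label{lem:slice}
If $g^Tx=\gamma$ for all $x\in X(K,C)$, then there is $\lambda\in\R$ such that
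$g=\lambda a$ on $C-K$ and $\gamma=g(K)+\lambda\,(b-a(K))$.
\end{lemma}

\begin{proof}
In the coordinates $C-K$, the slice is the intersection of the unit cube with the
hyperplane $\sum_{e\in C-K}a_ex_e=b-a(K)$. This hyperplane meets the interior of
the cube, because $0<b-a(K)<a(C-K)$, so it is the affine hull of the slice. The
equation $\sum_{e\in C-K}g_ex_e=\gamma-g(K)$ is therefore a multiple of the
equation of the hyperplane.
\end{proof}

\subsection{The general complementarity pack inequality}

Let $P$ be a pack and let $r:=b-a(P)$. Choose an element $p\in P$ that is last in
its group, and a set $T$ of singletons of $P-p$. We allow $p$ to be a singleton,
in which case we require $T=\emptyset$. Let $Q$ be the set of non-singletons of
$P-p$, and let $U:=P-Q-T$. Thus $U$ consists of $p$ and the singletons of $P$
outside $T$. Define
\[
\theta:=\frac{a_p}{a_p+r},\qquad
w_e:=\begin{cases}
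\max\{a_p,\theta a_e\} & \text{if } e\in I_p,\\
\theta a_e & \text{if } e\in T,\\
a_e & \text{for all other } e\in I_P,\\
0 & \text{if } e\notin I_P.
\end{cases}
\]
Then $w_p=a_p$. Since $0\le\theta<1$ and $p$ is lightest in its group, we have
$\theta a\le w\le a$ on $I_P$. In particular, $\rho:=b-w(P)\ge r>0$.

\begin{theorem}\label{thm:general}
The inequality
\begin{equation}\label{eq:general}
w^Tx\le w(P)+\rho\sum_{q\in Q}(1-x_q)
\end{equation}
is valid for $PS$. If $P-T$ is a maximal switching pack and $Q\ne\emptyset$, then
its face $F$ has codimension $1$ when $a(U)>0$, and codimension $|Q|$ otherwise.
\end{theorem}

\begin{proof}
\textbf{Validity.}
Let $x\in S$. If $x_q=0$ for some $q\in Q$, then the right side of
\eqref{eq:general} is at least $w(P)+\rho=b\ge a^Tx\ge w^Tx$.

Otherwise we show that $w^Tx\le w(P)$. By complementarity, the support of $x$
within $I_P$ lies in $P-p+e$ for some $e\in I_p$, possibly $e=p$. If $w_e=a_p$,
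then $w^Tx\le w(P-p+e)=w(P)$. If $w_e=\theta a_e$, then
\begin{equation}\label{eq:estimate}
w^Tx\le\theta\,a^Tx+\sum_{f\in P-p}(w_f-\theta a_f)x_f
\le w(P-p)+\theta\bigl(b-a(P-p)\bigr)=w(P),
\end{equation}
because $\theta\,(b-a(P-p))=\theta\,(a_p+r)=w_p$.

\smallskip\noindent
\textbf{Tight points.}
From now on, $P-T$ is a maximal switching pack and $Q\ne\emptyset$. The face $F$
contains $\chi^P$, and it contains $\chi^P+\varepsilon\chi^e$ for $e\notin I_P$
and small $\varepsilon>0$. It also contains the following slices, in which the
second set is a cover by the switching hypothesis.
\begin{enumerate}
\item[(A)] $X(Q-q,\ P-T-q+e)$, for each $q\in Q$ and each alternative $e$ of $q$.
Here $w=a$ on the cover, so both sides of \eqref{eq:general} equal $b$.
\item[(B)] $X(P-T-p,\ P-p+e)$, for each alternative $e$ of $p$. Here $a_e>a_p+r$,
so $w_e=\theta a_e$. Since $w=\theta a$ on $T$, equality holds throughout
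\eqref{eq:estimate}, and both sides of \eqref{eq:general} equal $w(P)$.
\end{enumerate}

\noindent
\textbf{Dimension.}
The codimension of $F$ is the dimension of the space $G$ of vectors $g$ for which
$g^Tx$ is constant on $F$. Let $g\in G$. The constant is $g(P)$, and $g$ vanishes
outside $I_P$. Applying Lemma~\ref{lem:slice} with $\gamma=g(P)$ to each slice in
(A) and (B), respectively, and cancelling $g(U)$ or $g(T)$, we obtain multipliers
$\lambda_e$ and $\mu_e$ with
\begin{align}
g&=\lambda_e\,a\ \text{ on } U+e, &
g_q+g(T)&=\lambda_e\,(a_q+a(T)+r), \label{eq:A}\\
g&=\mu_e\,a\ \text{ on } T+e, &
g_p&=\mu_e\,(a_p+r). \label{eq:B}
\end{align}
These relations have the following consequence.
\begin{quote}
$(*)$ If $g=0$ on $U$, then $g_q=\lambda_e(a_q+a(T)+r)$ in \eqref{eq:A}, and $g$
is determined by its entries on $Q$.
\end{quote}
Indeed, $g_p=0$, so \eqref{eq:B} gives $g=0$ on $I_p\cup T$. (If $p$ is a
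singleton, this set is just $p$.) Then \eqref{eq:A} gives the stated formula, so
$g_q$ determines $\lambda_e$ and hence $g_e$ for each alternative $e$ of
$q\in Q$. No other entries remain.

\smallskip\noindent
\textbf{Case 1:} $a_u>0$ for some $u\in U$. If $g_u=0$, then every $\lambda_e$ is
zero by \eqref{eq:A}. Hence $g=0$ on $U$, and $(*)$ gives $g=0$. Thus
$\dim G\le1$. Equality holds, since $G$ contains the nonzero vector
$w+\rho\chi^Q$.

\smallskip\noindent
\textbf{Case 2:} $a(U)=0$. By \eqref{eq:A}, every $g\in G$ vanishes on $U$, so
$\dim G\le|Q|$ by $(*)$. For the reverse bound, note that now $\theta=0$, so
\eqref{eq:general} reads $\sum_{q\in Q}h_q(x)\le0$, where
\[
h_q(x):=\sum_{e\in I_q}a_ex_e-a_q-\rho\,(1-x_q).
\]
Let $x\in S\cap F$. By the validity proof, $\sum_{q\in Q}(1-x_q)$ equals $1$ if
one of these $x_q$ is zero, and equals $0$ otherwise. So for all but at most one
$q\in Q$ we have $x_q=1$, and hence $h_q(x)=0$. As the values $h_q(x)$ sum to
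zero, they all vanish. The $|Q|$ equations $h_q=0$ therefore hold on $F$. Their
coefficient vectors are nonzero and have disjoint supports, so $\dim G\ge|Q|$.
\end{proof}

\subsection{The first, second and third complementarity pack inequalities}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write \eqref{eq:general} as
\[
w^Tx+\rho\sum_{q\in Q}x_q\le b+(|Q|-1)\rho .
\]
In parts (ii) and (iii) we use the given $p$, so that $Q=\bar P-p$ has $k-1$
elements and $\sum_{e\in I_p}w_ex_e=L(x)$. The choice $T=\emptyset$ gives
$\rho=r$, $U=P_0+p$, and inequality \eqref{eq:second}. The choice $T=\{t\}$ gives
$\rho=r+(1-\theta)a_t=r'$, $U=P_0-t+p$, and inequality \eqref{eq:third}. Both
parts now follow from Theorem~\ref{thm:general}.

For part (i), add to the instance a new singleton $p$ of weight zero. Then $P+p$
is a pack, and it is a maximal switching pack if $P$ is one. For this pack, the
choice $T=\emptyset$ gives $Q=\bar P$, $\rho=r$, $a(U)=a(P_0)$, and inequality
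\eqref{eq:first}. The new polytope is $PS\times[0,1]$ and $x_p$ does not occur in
the inequality. So validity and the codimension given by
Theorem~\ref{thm:general} carry over to $PS$.
\end{proof}

The first example below shows that $T$ may have more than one element. The second
shows that the positivity conditions in Theorem~\ref{thm:main} cannot be dropped.

\begin{example}
Consider the knapsack constraint
\[
2x_{11}+2x_{21}+(10x_{31}+2x_{32})+(10x_{41}+3x_{42})\le11,
\]
with $P=\{11,21,32,42\}$, $p=32$ and $T=\{11,21\}$. Then $r=2$, $\theta=1/2$ and
$\rho=4$, and $P-T$ is a maximal switching pack. By Theorem~\ref{thm:general},
\[
x_{11}+x_{21}+(5x_{31}+2x_{32})+(10x_{41}+7x_{42})\le11
\]
defines a facet. Two singleton weights are scaled here, whereas \eqref{eq:third}
scales only one.
$\hfill\diamond$
\end{example}

\begin{example}\label{ex:zero}
Consider the knapsack constraint
\[
0x_{11}+(3x_{21}+0x_{22})+(3x_{31}+x_{32})+(3x_{41}+x_{42})\le3,
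\]
which meets all the assumptions of \cite{DLZ}. Let $P=\{11,22,32,42\}$, $p=22$
and $t=11$. The sets $P$, $P-p$ and $P-t$ are maximal switching packs. Inequality
\eqref{eq:first} for $P-p$, and inequalities \eqref{eq:second} and
\eqref{eq:third} for $P$, all read
\[
(3x_{31}+2x_{32})+(3x_{41}+2x_{42})\le4 .
\]
At every tight feasible point, each bracket equals $2$. So the face is not a
facet.
$\hfill\diamond$
\end{example}

\section{Future directions}\label{sec:future}

Del Pia, Linderoth and Zhu conjecture that separation is \NP-complete for each of
\eqref{eq:first}, \eqref{eq:second} and \eqref{eq:third}. We have not addressed
these conjectures, and the common form \eqref{eq:general} may allow them to be
treated together. It would also be interesting to find the dimension of the face
of \eqref{eq:general} when $P-T$ is not a maximal switching pack, so that some of
the slices are missing.

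\end{document}
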